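# A Short Proof of the Linear Programming Theorems for General Discounted Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Summary.** Heilmann [7] attached a dual pair of linear programs to a discounted dynamic program with standard Borel state and action spaces, a bounded measurable reward, and a measurable selection of admissible actions. He showed that both programs are solvable and have the same value, the dual variables being finitely additive. He also showed that the dual program, restricted to measures, is equivalent to optimization over randomized stationary policies. We give a simpler proof of these results under the same assumptions.

Each policy yields a positive left inverse of the constraint operator. With its help, a primal solution is found as the pointwise infimum of a minimizing sequence, and a dual solution by one application of the algebraic Hahn–Banach theorem. No duality theorem for linear programs is used, and no closed-cone or interior point condition has to be verified.

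## 1. The Decision Model

We work with the model of [7]. The state space $(S,\mathfrak S)$ and the action space $(A,\mathfrak A)$ are standard Borel spaces. The set $D\in\mathfrak S\otimes\mathfrak A$ of admissible pairs carries the trace $\sigma$-algebra $\mathfrak D$ and contains the graph of a measurable map $g:S\to A$. Its section at $s$ is written $D_s$. The remaining data are a probability measure $p$ on $S$, a transition probability $q$ from $D$ to $S$, a bounded measurable reward $r:D\to\mathbb R$, and a discount factor $\beta\in(0,1)$.

By a *policy* we mean a transition probability $\pi$ from $S$ to $A$ such that $\pi(s,D_s)=1$ for every $s$. The point masses at $g(s)$ form one such policy. Let $P_\pi$ be the law of the state-action process $(\zeta_n,\alpha_n)_{n\ge1}$ in which $\zeta_1$ has distribution $p$, actions are drawn from $\pi$, and new states are drawn from $q$. Put

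$$\nu_\pi(B)=\sum_{n=1}^\infty\beta^{n-1}P_\pi\big((\zeta_n,\alpha_n)\in B\big),\qquad B\in\mathfrak D,$$

$$V_\pi=E_\pi\Big[\sum_{n=1}^\infty\beta^{n-1}r(\zeta_n,\alpha_n)\Big],\qquad V=\sup_\pi V_\pi .$$

A policy with $V_\pi=V$ is called $\bar p$-*optimal*.

Let $E$ and $F$ be the spaces of bounded measurable real functions on $S$ and $D$, with the pointwise order and the supremum norm. We treat transition probabilities as positive operators $q:E\to F$ and $\pi:F\to E$:

$$(qu)(s,a)=\int q(s,a,dt)\,u(t),\qquad (\pi w)(s)=\int_{D_s}\pi(s,da)\,w(s,a).$$

Measures are treated as functionals, so that $pu=\int u\,dp$. Juxtaposition denotes composition. In this notation the definition of $P_\pi$ gives

$$E_\pi\big[w(\zeta_n,\alpha_n)\big]=p(\pi q)^{n-1}\pi w,\qquad w\in F. \tag{1.1}$$

## 2. The Linear Programs

Define $L:E\to F$ by

$$(Lu)(s,a)=u(s)-\beta\,(qu)(s,a),$$

and note that $L1=1-\beta$. The programs of [7] are the following.

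**(P)** For $v\in E$: $\quad pv=\text{Min}!,\quad Lv\ge r.$

**(D)** For linear functionals $\nu$ on $F$: $\quad \nu r=\text{Max}!,\quad \nu L=p,\quad \nu\ge0.$

**(D\*)** For finite measures $\nu$ on $\mathfrak D$: $\quad \nu r=\text{Max}!,\quad \nu L=p.$

Their values are denoted by $\sigma$, $\tau$ and $\tau^*$. A program is *solvable* if its value is attained at a feasible point.

In [7] the variable of (D) is a bounded finitely additive set function. This is the same program. Indeed, a positive linear functional $\nu$ satisfies $|\nu w|\le\|w\|\,\nu1$, and uniform approximation by step functions shows that it is the integral with respect to $B\mapsto\nu1_B$.

We shall prove Theorems 13 and 14 of [7] (Theorem 3 below) and Theorem 15 of [7] (Theorem 5 below). Besides elementary integration theory, we use the existence of conditional distributions (Lemma 4) and the following result.

**Theorem 1** (Hahn–Banach, cf. [6], Theorem II.3.10). *Let $f$ be a real-valued, subadditive, positively homogeneous function on a real vector space $X$, and let $x\in X$. Then there is a linear functional $\nu\le f$ with $\nu x=f(x)$.*

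This is the usual extension theorem applied to the functional $\lambda x\mapsto\lambda f(x)$ on $\mathbb Rx$, which lies below $f$ because $f(x)+f(-x)\ge0$.

## 3. A Left Inverse of the Constraint Operator

**Lemma 2.** *For every policy $\pi$ there is a positive linear operator $R_\pi:F\to E$ such that*

$$\text{(i)}\ \ R_\pi L=I,\qquad\text{(ii)}\ \ \pi LR_\pi=\pi,\qquad\text{(iii)}\ \ pR_\pi=\nu_\pi .$$

*Proof.* We have $\pi L=I-\beta\pi q$ and $\|\pi q\|\le1$. Hence $\pi L$ has the positive inverse $\sum_{n\ge0}(\beta\pi q)^n$, the series converging in operator norm. Put $R_\pi=(\pi L)^{-1}\pi$. Then (i) and (ii) are immediate, and (iii) follows by summing (1.1) with weights $\beta^{n-1}$. ∎

## 4. Existence and Duality

**Theorem 3.** *In the model of Section 1, both* (P) *and* (D) *are solvable, and $-\infty<\tau=\sigma<\infty$.*

*Proof.* Fix a policy $\pi$ and write $R=R_\pi$. Since $R$ is positive and $RL=I$,

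$$Lu\ge w\quad\text{implies}\quad u\ge Rw. \tag{4.1}$$

The constant $u=\|w\|/(1-\beta)$ satisfies $Lu\ge w$. Therefore

$$f(w)=\inf\{pu:\ u\in E,\ Lu\ge w\},\qquad w\in F,$$

is finite, with $pRw\le f(w)\le\|w\|/(1-\beta)$. In particular $f(0)=0$, and $\sigma=f(r)$ is finite.

*Solution of* (P). Choose feasible $v_n$ with $pv_n\to\sigma$, and let $v=\inf_n v_n$ pointwise. This function is measurable, and $Rr\le v\le v_1$ by (4.1), so $v\in E$. For all $n$ and all $(s,a)\in D$,

$$v_n(s)\ \ge\ r(s,a)+\beta(qv_n)(s,a)\ \ge\ r(s,a)+\beta(qv)(s,a).$$

Taking the infimum over $n$ gives $Lv\ge r$. As $pv\le\inf_n pv_n=\sigma$, the function $v$ solves (P).

*Solution of* (D). Inequalities $Lu\ge w$ can be added and multiplied by positive numbers, so $f$ is subadditive and positively homogeneous. Theorem 1 gives a linear $\nu\le f$ with $\nu r=f(r)=\sigma$. By the definition of $f$,

$$\nu w\le pu\quad\text{whenever}\quad Lu\ge w .$$

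The choice $u=0$, $w\le0$ shows that $\nu$ is positive. The choice $w=Lu$ gives $\nu Lu\le pu$, and replacing $u$ by $-u$ gives equality. Thus $\nu$ is feasible for (D). Every feasible $\nu'$ satisfies

$$\nu'r\le\nu'Lv=pv=\sigma=\nu r .$$

Hence $\nu$ solves (D), and $\tau=\sigma$. ∎

*Remark.* In [7] this result is derived from two duality theorems of Krabs [9]. One requires that the cone

$$K=\{(pu+\gamma,\ Lu-\rho):\ u\in E,\ \gamma\ge0,\ \rho\in F,\ \rho\ge0\}$$

be closed in $\mathbb R\times F$. The other requires an interior point. The interior point theorem alone (cf. also [3], Section 3.6) yields $\tau=\sigma$ and a solution of (D), but no solution of (P). Its usual proof separates two convex sets and must then exclude a vertical hyperplane.

The closedness of $K$ is Lemma 12 of [7], whose proof is only outlined there. The functional $f$ comes from that outline, where it is to be shown attained and lower semicontinuous. Our simplification is that attainment needs only monotonicity and, once established, solves (P) directly, while sublinearity of $f$ settles (D). The cone is then unnecessary.

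Its closedness nevertheless follows. The solution of (P) above works for every $w\in F$ in place of $r$, so $K=\{(t,w):t\ge f(w)\}$. Moreover $f$ is continuous, since $f(w)-f(w')\le f(w-w')\le\|w-w'\|/(1-\beta)$.

*Remark.* Both devices are classical in other settings. Passing to an infimum of excessive functions is familiar from potential theory and gambling theory. Applying the Hahn–Banach theorem to an infimum over majorants is the standard proof of Kantorovich's extension theorem for positive functionals (cf. [2], Chapter 8). The later theory of Hernández-Lerma and Lasserre ([8], Chapter 6; summarized in [1], Section 2.2) produces $\sigma$-additive dual solutions. It assumes semicontinuity and compactness, and so does not contain Theorem 3.

## 5. The Dual Program for Measures

We need conditional distributions only in their basic form.

**Lemma 4** (cf. [4], Corollary 7.27.2). *Let $\lambda$ be a probability measure on the product of the standard Borel spaces $S$ and $A$, with first marginal $\lambda_1$. Then $\lambda=\lambda_1\otimes\kappa$ for some transition probability $\kappa$ from $S$ to $A$.*

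Any such $\kappa$ is called a conditional distribution of the action given the state.

**Theorem 5.** *In the model of Section 1 the following hold.*

a) *For every policy $\pi$, the measure $\nu_\pi$ is feasible for* (D\*), *and $V_\pi=\int r\,d\nu_\pi$.*

b) *Let $\nu$ be feasible for* (D\*). *Then $(1-\beta)\nu$ is a probability measure, and some policy is a conditional distribution of the action given the state under it. Every such policy $\pi$ satisfies $\nu_\pi=\nu$, and hence $V_\pi=\int r\,d\nu$.*

c) $V=\tau^*$.

*Proof.* a) By Lemma 2, $\nu_\pi L=pR_\pi L=p$. The formula for $V_\pi$ is termwise integration of a uniformly convergent series.

b) We have $(1-\beta)\nu(D)=\nu L1=p1=1$. Regard $\nu$ as a measure on $S\times A$, and let $\mu$ be its first marginal. Lemma 4, applied to $(1-\beta)\nu$, gives $\nu=\mu\otimes\kappa$. Since $\nu$ is concentrated on $D$, the measurable set $\{s:\kappa(s,D_s)<1\}$ is $\mu$-null. On this set replace $\kappa(s,\cdot)$ by the point mass at $g(s)$. The result is a policy $\pi$ with $\nu=\mu\otimes\pi$, or in operator notation $\nu=\mu\pi$. For any policy with this property, Lemma 2 and $\nu L=p$ give

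$$\nu=\mu\pi=\mu\pi LR_\pi=\nu LR_\pi=pR_\pi=\nu_\pi .$$

c) By a) and b), $V$ and $\tau^*$ are suprema of the same set of numbers. ∎

The last observation also gives

**Corollary 6.** *A policy $\pi$ is $\bar p$-optimal if and only if $\nu_\pi$ solves* (D\*). *In particular, if $\nu$ solves* (D\*), *then every policy obtained from $\nu$ as in Theorem 5 b) is $\bar p$-optimal.*

*Remark.* The proof of Theorem 5 is the matrix argument for finite models (cf. [12], Section 6.9) written with operators, and we claim no new idea for it. Versions for general spaces that proceed by iteration can be found in [8], Chapter 6, and in [10]. The operator form replaces the two series computations of [7] (Theorem 6 and Lemma 9 there) by identities (i) and (ii) of Lemma 2. Identity (i) also supplies the only lower bound needed for Theorem 3.

Clearly $\tau^*\le\tau$; as in [7], equality is not among the assertions. We close with the example used in [7] to show that (D\*) need not be solvable. It also explains why a nonconstructive tool such as Theorem 1 is needed.

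*Example* (Blackwell [5]). Take a single state, admit every action $n\in\mathbb N$, and let action $n$ earn $1-1/n$. Then $\sigma=1/(1-\beta)$. A solution $\nu$ of (D) has total mass $1/(1-\beta)$ and assigns integral zero to $n\mapsto1/n$. Thus $(1-\beta)\nu$ is a finitely additive probability on all subsets of $\mathbb N$ that vanishes on finite sets, so it is not a measure. The existence of such a set function cannot be proved in Zermelo–Fraenkel set theory with dependent choice, provided that theory is consistent (cf. [11]).

## References

1. Adelman, D., Olivares-Nadal, A.V.: Measurized Markov decision processes. arXiv:2405.03888 (2024)
2. Aliprantis, C.D., Border, K.C.: Infinite Dimensional Analysis, 3rd ed. Berlin: Springer 2006
3. Anderson, E.J., Nash, P.: Linear Programming in Infinite-Dimensional Spaces. Chichester: Wiley 1987
4. Bertsekas, D.P., Shreve, S.E.: Stochastic Optimal Control: The Discrete Time Case. New York: Academic Press 1978
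5. Blackwell, D.: Discounted dynamic programming. Ann. Math. Statist. **36**, 226–235 (1965)
6. Dunford, N., Schwartz, J.T.: Linear Operators, Part I. New York: Interscience 1958
7. Heilmann, W.-R.: Solving a general discounted dynamic program by linear programming. Z. Wahrscheinlichkeitstheorie verw. Gebiete **48**, 339–346 (1979)
8. Hernández-Lerma, O., Lasserre, J.B.: Discrete-Time Markov Control Processes: Basic Optimality Criteria. New York: Springer 1996
9. Krabs, W.: Optimierung und Approximation. Stuttgart: Teubner 1975
10. Laroche, R., Tachet des Combes, R., Buckman, J.: Non-Markovian policies occupancy measures. arXiv:2205.13950 (2022)
11. Pincus, D., Solovay, R.M.: Definability of measures and ultrafilters. J. Symbolic Logic **42**, 179–190 (1977)
12. Puterman, M.L.: Markov Decision Processes: Discrete Stochastic Dynamic Programming. New York: Wiley 1994
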